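# Comparing maximum likelihood with Pitman's estimator on the orbits of a compact group.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the mean of a normal vector with identity covariance matrix lie on a known orbit of a compact group of orthogonal matrices, and let the loss be squared error. We prove that the risk of maximum likelihood from $m$ observations is at most $2/(1-\sqrt{n/m})$ times the risk of Pitman's optimal estimator from $n<m$ observations. This holds for every group, orbit and dimension, and the bound is best possible within a factor 4. Hence maximum likelihood reaches the optimal threshold for consistent estimation in all these models. When the orbit is unknown, any rate optimal estimate of it can be completed by maximum likelihood, at the cost of constant factors in minimax risk and sample size. Comparisons up to such factors are also proved for binary data with bounded log odds and, with an exponentially small remainder, for well conditioned normal covariance matrices whose dimension is at most proportional to the sample size.

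KEY WORDS: Equivariance; Maximum Likelihood; Minimax Risk; Orbit; Pitman Estimator; Recovery Threshold; Symmetry.

## 1 Introduction.

When a statistical model is invariant under a compact group, its parameter space falls into orbits, and on each orbit there is a best equivariant estimator of Pitman's type. Helland, in *Approaching regression methods through symmetry arguments*, concludes that the statistician's real choices concern only the orbit index. One step in his derivation of regression methods is heuristic. The integrals defining Pitman's estimator can seldom be evaluated, so he replaces it by the maximizer of the likelihood along the orbit, on the ground that the posterior concentrates at its mode in large samples.

That ground is missing when there are many parameters, which is the case the theory is meant for. Maximum likelihood can then miss the optimal rate (Birgé and Massart, 1993), even for a normal mean in a convex set (Chatterjee, 2014).

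We show that symmetry alone rules out such a failure. For a normal mean with identity covariance matrix, on any orbit of any compact orthogonal group, the quadratic risks of the two estimators satisfy

$$
R_{ML}(m)\le \frac{2}{1-\sqrt{n/m}}\;R_P(n),\qquad 0<n<m. \tag{1}
$$

No entropy, convexity or regularity condition is needed. We also show that some increase of the sample size is necessary. Section 4 treats an unknown orbit. Section 5 gives weaker comparisons for binary data with bounded log odds, and for well conditioned covariance matrices of dimension $O(n)$. The latter include Helland's regression model, with loss on the joint covariance matrix.

The closest earlier results are of two kinds. First, maximum likelihood has been shown to reach the optimal threshold on particular orbits, by calculations which give more detail than (1) in those cases. See Jagannath, Lopatto and Miolane (2020) for spiked tensors, and Corinzia et al. (2021), following Niles-Weed and Zadik (2020), for sparse tensors.

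Second, there are comparisons integrated over all scales. Fernique (1975) showed that the entropy integral determines the order of the expected supremum of a stationary Gaussian process, and Liu (2025) developed a rate distortion version. Zadik (2026) expresses such suprema as areas under the risk curve of maximum likelihood, and compares them with areas under Bayes risk curves. An area does not control the risk at a given sample size, and we know of no earlier bound of the form (1).

In a related spirit, Kur, Putterman and Rakhlin (2023) trace the suboptimality of least squares on convex classes to its bias. The tools we borrow are credited where they are used.

## 2 The normal mean under a compact group.

Let $G$ be a compact group of orthogonal $d\times d$ matrices, possibly finite. Let $T=G\theta$ be the orbit of $\theta\in\mathbb R^d$, and let $\mu$ be the law of $g\theta$ when $g$ has Haar distribution. A sample of size $n$ from $N(\theta,I)$ reduces by sufficiency to

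$$
Y=\sqrt n\,\theta+Z,\qquad Z\sim N(0,I),
$$

and in this form we allow any real $n>0$. The loss is $|\hat\theta-\theta|^2$.

Pitman's estimator is the posterior mean under the prior $\mu$. It is equivariant, so its risk $R_P(n)$ is constant on $T$ and equals the Bayes risk. Thus $R_P(n)$ is both the least risk of an equivariant estimator and the minimax risk on $T$. We write $R_P(n;\theta)$ when the orbit must be shown. If $\theta$ is drawn from $\mu$ and $\tilde\theta$ from the posterior, then the two are independent and identically distributed given $Y$, so

$$
E|\tilde\theta-\theta|^2=2R_P(n). \tag{2}
$$

All points of $T$ have the same norm. Therefore the maximum likelihood estimator $\hat\theta$ maximizes $\langle Y,x\rangle$ over $x\in T$. The maximizer is almost surely unique, since the support function of $T$ is differentiable almost everywhere. Its risk $R_{ML}(n)$ is constant on $T$, and $R_P(n)\le R_{ML}(n)$.

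Many familiar problems with normal noise have this form. Examples are a matrix with known singular values, a rank one tensor of known norm, a planted subgraph of known shape, synchronization over a compact group, and the matching of a known set of points to noisy copies.

For $\lambda\ge0$ put

$$
M(\lambda)=\max_{x\in T}\Big\{\langle Z,x-\theta\rangle-\frac\lambda2|x-\theta|^2\Big\},\qquad w(\lambda)=EM(\lambda).
$$

By symmetry, the law of $M(\lambda)$ is the same for all $\theta\in T$. Since $\langle\theta,x-\theta\rangle=-|x-\theta|^2/2$ on $T$, the maximum is attained at the maximum likelihood estimator for sample size $\lambda^2$.

## 3 The cost of maximizing on an orbit.

Our main tool says that $w$ can decrease only slowly once the Pitman risk is small.

**Proposition 1.**

*For all $\lambda,\lambda'>0$,*

$$
w(\lambda)-w(\lambda')\le\lambda' R_P(\lambda^2).
$$

This is proved in Appendix 1. The idea is that the likelihood maximized near a point may greatly exceed the likelihood at that point, but on an orbit the excess has the same distribution at every point, when that point is the true one. Its mean therefore cancels from comparisons between points, and only its fluctuations matter.

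**Theorem 1.**

*In the model of Section 2, inequality (1) holds for every $d$, $G$ and $\theta$ and all $0<n<m$. Moreover, for every $t>0$, the maximum likelihood estimator from $m$ observations satisfies*

$$
|\hat\theta-\theta|^2\le\frac{6R_P(n)}{1-\sqrt{n/m}}+\frac{16t}{(\sqrt m-\sqrt n)^2} \tag{3}
$$

*with probability at least $1-e^{-t}$.*

**Proof.**

Let $\lambda=\sqrt n$ and $\lambda'=\sqrt m$. The point $\hat\theta$ attains $M(\lambda')$ and is a candidate in $M(\lambda)$. Hence

$$
M(\lambda)\ge M(\lambda')+\tfrac12(\lambda'-\lambda)|\hat\theta-\theta|^2. \tag{4}
$$

Taking expectations and using Proposition 1 gives $\frac12(\lambda'-\lambda)R_{ML}(m)\le\lambda'R_P(n)$, which is (1). The bound (3) is derived at the end of Appendix 1. ∎

For example, $R_{ML}(4n)\le4R_P(n)$. So whenever $R_P(n/4)\le CR_P(n)$, maximum likelihood is within the factor $4C$ of the minimax risk at the same sample size. Without such a condition this fails, and the factor in (1) has the right order.

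**Theorem 2.**

*For $0<n<m$, with the supremum taken over all dimensions, groups and orbits of more than one point,*

$$
1+\frac m{m-n}\le\sup\frac{R_{ML}(m)}{R_P(n)}\le\frac2{1-\sqrt{n/m}}\le\frac{4m}{m-n}.
$$

*For $m=n$ the supremum is infinite.*

The example behind the lower bound is in Appendix 2. As $n/m\to0$, the lower bound and the factor in (1) both tend to 2.

In high dimensions the optimal risk often drops abruptly at a critical sample size. Theorem 1 is precise enough to locate the same threshold for maximum likelihood.

**Corollary 1.**

*(a) Consider any sequence of models as in Section 2, and numbers $r_j>0$. Suppose that some estimators have maximal risk $o(r_j)$ on the orbits, at sample sizes $n_j$. Then there are $\varepsilon_j\to0$ such that maximum likelihood has risk $o(r_j)$ at all sample sizes $m_j\ge(1+\varepsilon_j)n_j$.*

*(b) Suppose $R_P(n)\le(1-\rho)|\theta|^2$, where $0<\rho\le1$. Then $E\langle\hat\theta,\theta\rangle\ge\rho|\theta|^2/2$ at all sample sizes $m\ge4n/\rho^2$.*

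**Proof.**

For (a), take $\varepsilon_j=(R_P(n_j)/r_j)^{1/2}+1/j$. The factor in (1) is then at most $4(1+\varepsilon_j)/\varepsilon_j$. For (b), use $E\langle\hat\theta,\theta\rangle=|\theta|^2-R_{ML}(m)/2$ and $\sqrt{n/m}\le\rho/2$. ∎

The theorem also has content for priors with no symmetry. We create symmetry by taking many independent copies, a device used by Liu (2025) for Gaussian processes.

**Corollary 2.**

*Let $X$ be any random vector with finite second moment, independent of $Z$. Put $Y_n=\sqrt nX+Z$ and $B(n)=E|X-E(X|Y_n)|^2$. Let $\tau$ be the optimal transport map, for quadratic cost, from the law of $Y_m$ to the law of $X$. Then, for $0<n<m$,*

$$
E|\tau(Y_m)-X|^2\le\frac{2B(n)}{1-\sqrt{n/m}}.
$$

**Proof.**

Let $\theta=(X_1,\dots,X_N)$ consist of independent copies of $X$, and let $G$ permute them. The coordinatewise Bayes rule is equivariant, so $ER_P(n;\theta)\le NB(n)$. At sample size $m$, the maximum likelihood estimator $(\hat X_i)$ is an optimal assignment of the $X_i$ to the observations $Y_{m,i}$. By (1), the expectation of $N^{-1}\sum|\hat X_i-X_i|^2$ obeys the stated bound.

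The empirical laws of $(X_i,Y_{m,i},\hat X_i)$ are almost surely tight. In any limit, the first two coordinates have the law of $(X,Y_m)$, and the third has the law of $X$. The last two have cyclically monotone support, since this property passes to weak limits. Such a coupling is unique when one marginal has a density, and it is given by $\tau$ (McCann, 1995). So the empirical laws converge to the law of $(X,Y_m,\tau(Y_m))$. Lower semicontinuity and Fatou's lemma finish the proof. ∎

## 4 Estimation of the orbit index.

Maximizing across orbits is a different matter, and two orbits are enough to make it fail. Let $O(r)$ act on the last $r$ coordinates of $\mathbb R^{1+r}$. Let the model consist of the point $(a,0)$ and the sphere $\{(-a,v):|v|=1\}$, where $a>0$. For $n\ge1$, the estimator $(a\,\mathrm{sign}\,Y_1,0)$ has risk at most 3. But for any fixed $n$ and $a$, full maximum likelihood selects the sphere with probability tending to one as $r\to\infty$. Its risk at $(a,0)$ then tends to $4a^2+1$.

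The orbit should therefore be estimated separately, as Helland proposes; see also McCormack and Hoff (2021), and Yekutieli et al. (2026) for covariance matrices. The next result shows that maximum likelihood along the orbit tolerates an error in this first step.

**Theorem 3.**

*Let $\theta,\eta\in\mathbb R^d$, and let $\delta$ be the distance from $\theta$ to $G\eta$. Let $\hat\theta_\eta$ maximize the likelihood over $G\eta$, given $4n$ observations from $N(\theta,I)$. Then*

$$
E|\hat\theta_\eta-\theta|^2\le12R_P(n;\eta)+45\delta^2.
$$

**Proof.**

Choose $\eta$ on its orbit so that $h=\theta-\eta$ has norm $\delta$. Let $w$ refer to the orbit $G\eta$, and put $\lambda=2\sqrt n$. Then $\hat u=\hat\theta_\eta-\eta$ maximizes

$$
\langle Z,u\rangle-\tfrac\lambda2|u|^2+\lambda\langle h,u\rangle
$$

over $u\in G\eta-\eta$. Since $|\langle h,u\rangle|\le|u|^2/8+2\delta^2$, the expected maximum is at least $w(5\lambda/4)-2\lambda\delta^2$. For the same reason it is at most

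$$
w(\lambda/2)-\tfrac\lambda8E|\hat u|^2+2\lambda\delta^2.
$$

Proposition 1 gives $w(\lambda/2)-w(5\lambda/4)\le(5\lambda/4)R_P(n;\eta)$. Hence $E|\hat u|^2\le10R_P(n;\eta)+32\delta^2$. Finally, $|\hat u-h|^2\le\frac65|\hat u|^2+6\delta^2$. ∎

Now let $\Theta$ be any closed invariant set, and let $R_\Theta(n)$ be the minimax risk on it. Put

$$
P(n)=\sup_{\theta\in\Theta}R_P(n;\theta),\qquad
\Delta(n)=\inf_{\hat\eta}\sup_{\theta\in\Theta}E\,\mathrm{dist}(\theta,G\hat\eta)^2,
$$

where $\hat\eta$ takes values in $\Theta$ and is based on $n$ observations. Thus $\Delta(n)$ is the minimax risk for the orbit index alone.

**Corollary 3.**

*We have*

$$
\max\{P(n),\Delta(n)/4\}\le R_\Theta(n),\qquad R_\Theta(5n)\le12P(n)+45\Delta(n).
$$

*More precisely, suppose $\hat\eta$ has maximal risk $\Delta'$ for the orbit index. Then maximum likelihood along $G\hat\eta$, from $4n$ further observations, has maximal risk at most $12P(n)+45\Delta'$.*

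**Proof.**

Each orbit is a submodel, so $P(n)\le R_\Theta(n)$. Moving an estimate to a nearest point of $\Theta$ at most doubles its error, so $\Delta(n)\le4R_\Theta(n)$. The rest is Theorem 3, applied conditionally on $\hat\eta$. ∎

For the normal mean this gives a precise form of Helland's thesis. Up to absolute constants in minimax risk and sample size, only the orbit index calls for a choice of method.

## 5 Binary data, covariance matrices and regression.

Consider the following models, where $\kappa\ge1$. In each of them $\theta$ is the natural parameter, it is known to lie on the orbit $T$, and the loss is $|\hat\theta-\theta|^2$.

(A) The normal mean of Section 2.

(B) There are $n$ independent copies of a vector of independent binary variables with log odds $\theta_j\in[-\kappa,\kappa]$. Here $G$ is any group of coordinate permutations.

(C) There are $n$ independent vectors from $N_q(0,\theta^{-1})$, and the eigenvalues of $\theta$ lie in $[1,\kappa]$. Here $G$ is any compact subgroup of $O(q)$, acting by conjugation, and the norm is the Frobenius norm.

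Ties in the likelihood may be broken by any measurable rule, and $R_{ML}$ now denotes the maximal risk on $T$. Define

$$
D(a)=\frac{\int|x-\theta|^2e^{-a|x-\theta|^2/2}\,\mu(dx)}{\int e^{-a|x-\theta|^2/2}\,\mu(dx)}.
$$

This nonincreasing function involves no data, only the geometry of the orbit. It governs both risks.

**Theorem 4.**

*There is a constant $C$, depending only on $\kappa$, such that in models (A) and (B)*

$$
\tfrac14D(2n)\le R_P(n)\le R_{ML}(n)\le C\,D(n/C).
$$

*In model (C) the first two inequalities always hold, and the third holds with $Ce^{-n}$ added, provided $q\le\kappa n$. Consequently*

$$
R_{ML}(n)\le4C\,R_P(\lfloor n/(2C)\rfloor), \tag{5}
$$

*with the same remainder and the same condition in model (C).*

The proof is in Appendix 3.

Helland's regression model with zero means is a case of (C). Take $q=p+1$, let $\Gamma=\theta^{-1}$ be the joint covariance matrix of the regressors and the response, and let $G$ rotate the regressors. Maximum likelihood along the orbit is given by any global minimizer $Q_0$ of his criterion (6).

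Suppose that $\Gamma$ has condition number at most $\kappa$, scale it to have largest eigenvalue one, and let $p+1\le\kappa n$. On $T$ we have

$$
\kappa^{-2}|x-x'|\le|x^{-1}-x'^{-1}|\le|x-x'|.
$$

Identity (2) applies equally to $\theta$ and to $\Gamma$. Therefore (5), with its remainder and another constant, holds for the loss $|\hat\Gamma-\Gamma|^2$. No condition on the number or separation of the eigenvalues is needed.

Write $\Sigma$ for the covariance matrix of the regressors and $\beta$ for the regression vector. If $G$ is any compact group of rotations that conserve $\Sigma$, then $|\hat\Gamma-\Gamma|^2=2|\Sigma(\hat\beta-\beta)|^2$ on the orbit. In that case the conclusion also holds for the prediction loss $(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)$.

For the prediction loss under the full rotation group, no unrestricted result of this kind is possible.

**Proposition 2.**

*Let $p=n^4$, $k=n^2$, $\Sigma=I+(k-1)vv'$ and $\beta=v/\sqrt k$, where $v$ is an unknown unit vector and the residual variance is one. Under the prediction loss, the best equivariant estimator has risk at most $5/n$. Every estimator with $|\hat\beta|=|\beta|$, in particular maximum likelihood along the orbit, has maximal risk at least $1-4/\sqrt n$.*

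**Proof.**

The equivariant estimator $X'y/(nk)$ is unbiased, and its risk is

$$
\frac{2\,\mathrm{tr}\,\Sigma^2+\beta'\Sigma^3\beta}{nk^2}\le\frac5n.
$$

Now let $\hat\beta=\hat v/\sqrt k$ with $|\hat v|=1$, so that the loss is at least $(1-v'\hat v)^2$. Let $v$ be uniform on the sphere. Compare with the law under which the data are standard normal and independent of $v$. The Kullback–Leibler divergence from that law is $n(k-\log k)/2\le nk/2$.

Under that law $E\exp\{p(v'\hat v)^2/4\}\le\sqrt2$, because the even moments of $\sqrt p\,v'\hat v$ are at most the standard normal ones. The variational inequality (8) below then gives $E(v'\hat v)^2\le(2nk+2)/p\le4/n$ under the true law. The claim follows. ∎

## 6 Final remarks.

The replacement of Pitman's estimator by maximum likelihood along an orbit has a justification that does not depend on Laplace's approximation. For a normal mean it costs a constant factor in risk, once any fixed percentage is added to the sample size.

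Some questions remain. The exact supremum in Theorem 2 is not known. For models (B) and (C) we have not shown that an arbitrarily small increase of the sample size suffices. We have not settled the prediction loss under the full rotation group when $\Gamma$ is well conditioned and $p=O(n)$. Finally, all the results concern the global maximum of the likelihood, and say nothing about the cost of finding it.

## References.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97**, 113–150.

Bobkov, S.G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **163**, 1–28.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340–2381.

Corinzia, L., Penna, P., Szpankowski, W. and Buhmann, J.M. (2021). On maximum-likelihood estimation in the all-or-nothing regime. *IEEE International Symposium on Information Theory*.

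Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 317–366.

Fernique, X. (1975). Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.* **480**, 1–96.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25**, 2451–2492.

Helland, I.S. Approaching regression methods through symmetry arguments. Preprint, Department of Mathematics, University of Oslo.

Jagannath, A., Lopatto, P. and Miolane, L. (2020). Statistical thresholds for tensor PCA. *Ann. Appl. Probab.* **30**, 1910–1933.

Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. *Adv. Neural Inf. Process. Syst.* **36**.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv preprint.

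Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* **1**, 188–197.

McCann, R.J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* **80**, 309–323.

McCormack, A. and Hoff, P. (2021). Equivariant estimation of Fréchet means. arXiv:2104.03397.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv preprint.

Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. *Adv. Neural Inf. Process. Syst.* **33**.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600.

Vitale, R.A. (1996). The Wills functional and Gaussian processes. *Ann. Probab.* **24**, 2172–2178.

Yekutieli, D., Xiang, D., Wallin, J. and Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.

Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv preprint.

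## Appendix 1: Proof of Proposition 1 and of (3).

We use the dual form, due to Bobkov and Götze (1999), of the transportation inequality of Talagrand (1996).

**Lemma 1.**

*Let $Z$ be standard normal, and let $F$ and $F_0$ be continuous with $E|F_0(Z)|<\infty$. If $F(z+h)\le F_0(z)+|h|^2/2$ for all $z$ and $h$, then $\log Ee^{F(Z)}\le EF_0(Z)$.*

Write $M(\lambda;z)$ for the value of $M(\lambda)$ at $Z=z$, and let $\gamma>0$. From $\gamma\langle h,u\rangle\le\gamma^2|u|^2/2+|h|^2/2$ we get

$$
\gamma M(\lambda+\gamma;z+h)\le\gamma M(\lambda;z)+|h|^2/2.
$$

Apply Lemma 1 to this inequality, and then to the same inequality with $z$ and $z+h$ interchanged. This gives

$$
\log Ee^{\gamma M(\lambda+\gamma)}\le\gamma w(\lambda), \tag{6}
$$

$$
\log Ee^{-\gamma M(\lambda)}\le-\gamma w(\lambda+\gamma). \tag{7}
$$

Inequality (6) is a version of the bound of Vitale (1996) on the Wills functional.

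Next define

$$
J(a)=-\log\int e^{-a|x-\theta|^2/2}\,\mu(dx).
$$

Since $\mu$ is invariant, $J(a)$ is the same for every centre $\theta\in T$. Let $f_x$ be the density of the data under $x\in T$, and put $\bar f=\int f_x\,\mu(dx)$. With $\theta$ drawn from $\mu$, let

$$
\mathcal I=E\log(f_\theta/\bar f)
$$

be the mutual information. It equals the expected divergence of the posterior from $\mu$.

The following rate distortion bound does not use normality.

**Lemma 2.**

*For all $a\ge0$, $J(a)\le\mathcal I+aR_P$.*

**Proof.**

For probability measures $\pi$ and $\nu$ and bounded $\varphi$, Jensen's inequality gives

$$
\int\varphi\,d\pi\le KL(\pi\|\nu)+\log\int e^{\varphi}\,d\nu. \tag{8}
$$

Take $\nu=\mu$, let $\pi$ be the posterior, and put $\varphi(x)=-a|x-\theta|^2/2$ with $\theta$ the true value. Now take expectations and use (2). ∎

To prove Proposition 1, let $f_x$ be the density of $N(\lambda x,I)$. Put $f^*=\max_{x\in T}f_x$ and $a=\lambda\lambda'$. We bound $\int f^*$ from both sides. This is Shtarkov's integral from universal coding; see Mourtada (2023) for its relation to the Wills functional.

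When $Y=\lambda\theta+Z$, we have $\log\{f^*(Y)/f_\theta(Y)\}=\lambda M(\lambda)$. When $\theta$ is drawn from $\mu$, the density of $Y$ is $\bar f$. So Jensen's inequality gives

$$
\lambda w(\lambda)+\mathcal I=E\log\frac{f^*(Y)}{\bar f(Y)}\le\log\int f^*(y)\,dy. \tag{9}
$$

For $x\in T$ define the localized maximum

$$
k_x(y)=\max_{x'\in T}f_{x'}(y)\,e^{-a|x'-x|^2/2}.
$$

Choose for $x'$ a point at which $f^*(y)$ is attained, and integrate over $x$. Since $J(a)$ does not depend on the centre,

$$
\int k_x(y)\,\mu(dx)\ge f^*(y)\,e^{-J(a)}.
$$

By symmetry, $\int k_x(y)\,dy$ does not depend on $x$. It equals

$$
E_\theta\{k_\theta(Y)/f_\theta(Y)\}=Ee^{\lambda M(\lambda+\lambda')}.
$$

Integrating the previous inequality over $y$, and using (6), we find

$$
\log\int f^*(y)\,dy\le J(a)+\lambda w(\lambda'). \tag{10}
$$

By (9), (10) and Lemma 2,

$$
\lambda w(\lambda)+\mathcal I\le\mathcal I+\lambda\lambda'R_P(\lambda^2)+\lambda w(\lambda').
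$$

The information $\mathcal I$ is finite and cancels. Division by $\lambda$ proves Proposition 1.

For (3), let $\lambda=\sqrt n$, $\lambda'=\sqrt m$ and $\gamma=(\lambda'-\lambda)/2$. As in (4),

$$
\gamma|\hat\theta-\theta|^2/2\le M(\lambda+\gamma)-M(\lambda').
$$

The Cauchy–Schwarz inequality, (6), (7) and Proposition 1 now give

$$
\log Ee^{\gamma^2|\hat\theta-\theta|^2/4}\le\frac\gamma2\{w(\lambda)-w(\lambda'+\gamma)\}\le\frac\gamma2(\lambda'+\gamma)R_P(n).
$$

Since $\lambda'+\gamma\le3\lambda'/2$, Markov's inequality yields (3). ∎

## Appendix 2: Proof of Theorem 2.

Only the lower bounds remain. Let $m\ge n$. Write a vector as $N$ blocks $(s_j,v_j)$, with $s_j\in\mathbb R$ and $v_j\in\mathbb R^r$. Let $G$ permute the blocks and apply a separate orthogonal matrix to each $v_j$. Let $\theta$ vanish outside its first block, where $s_1=a$ and $|v_1|=b$.

Put $L=\sqrt{2\log N}$, $a=AL$ and $b=BL$, where $A$ and $B$ are positive constants with

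$$
nA^2>1,\qquad A^2+B^2/2>mA^4. \tag{11}
$$

We use twice that the maximum of $N-1$ independent standard normal variables is $L(1+o_P(1))$.

At sample size $n$, select the block with the largest observed $s_j$. Estimate its scalar entry by $a$, and everything else by zero. This rule is equivariant. By the first condition in (11), it selects the right block with probability tending to one as $N\to\infty$. Hence

$$
R_P(n)\le L^2(B^2+o(1)),
$$

uniformly in $r$.

At sample size $m$, maximum likelihood selects the block with the largest observed score $as_j+b|v_j|$. Let $r\to\infty$ with $N$ fixed. Then $|v_j|-\sqrt r$ tends in law to $N(0,1/2)$ for every block, including the first. So the scores, less $b\sqrt r$, tend to independent normal variables with variance $a^2+b^2/2$. The first has mean $\sqrt m\,a^2$, and the others have mean zero.

Now let $N\to\infty$. The first limiting score is $L^2(\sqrt mA^2+o_P(1))$, and the largest of the others is $L^2(\sqrt{A^2+B^2/2}+o_P(1))$. By the second condition in (11), a wrong block is selected with probability tending to one. The loss is then $2(a^2+b^2)$.

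The supremum in the theorem is therefore at least $2+2A^2/B^2$. Subject to (11), let $A^2\to1/n$ and $B^2\to2(m-n)/n^2$. The limit is $2+n/(m-n)$ for $m>n$, and infinite for $m=n$. ∎

## Appendix 3: Proof of Theorem 4.

In each model the density of the sample has the form $f_x=\exp\{\langle S,x\rangle-n\psi(x)\}$, with $\psi$ constant on $T$. The three functions $\psi$ are

$$
|x|^2/2,\qquad \sum_j\log(1+e^{x_j}),\qquad -\tfrac12\log\det x.
$$

On the convex hull of $T$, the eigenvalues of the Hessian of $\psi$ lie in $[c,1]$. Here $c=1$, $c=e^\kappa/(1+e^\kappa)^2$ and $c=1/(2\kappa^2)$, respectively.

Write $u=x-\theta$ and $\ell(x)=\log(f_x/f_\theta)$. The Hessian bounds give, for $0<s<1$,

$$
-E_\theta\ell(x)\le n|u|^2/2,\qquad E_\theta e^{s\ell(x)}\le\exp\{-ncs(1-s)|u|^2/2\}. \tag{12}
$$

The function $J$ of Appendix 1 is concave, with $J'=D/2$.

**The lower bound.** Apply (8) with $\nu=\mu$, $\varphi=\ell$ and $\pi(dx)\propto e^{-n|u|^2/2}\mu(dx)$, and take expectations. By (12) this gives $\mathcal I\le J(n)$, as in Haussler and Opper (1997). Lemma 2 then yields

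$$
\tfrac n2D(2n)\le J(2n)-J(n)\le2nR_P(n).
$$

This is the first inequality. For $n=0$ it follows from $D(0)=2R_P(0)$. The second inequality holds because $R_P$ is a Bayes risk.

**The upper bound.** Put $\Lambda=E_\theta\max_x\ell(x)$.

**Lemma 3.**

*Suppose that $1<t\le2$, $\alpha>0$, $b>0$ and $\zeta\ge0$ satisfy*

*(i) $E_\theta e^{(t-1)\ell(x)}\le e^{-\alpha|u|^2}$ for all $x\in T$;*

*(ii) $\log E_\theta\exp\big(t\max_x\{\ell(x)-b|u|^2\}\big)\le t\Lambda+\zeta$.*

*Then $E_\theta|\hat\theta-\theta|^2\le(8b/\alpha)D(\alpha/2)+4\zeta/\alpha$.*

**Proof.**

Define

$$
\Psi(x)=\max_{x'\in T}\{\ell(x')-\ell(x)-b|x'-x|^2\},
$$

$$
V=\int\exp\Big\{\frac t2(\ell(x)+\Psi(x))+\frac\alpha4|x-\theta|^2\Big\}\,\mu(dx).
$$

We have $\ell(x)+\Psi(x)\ge\ell(\hat\theta)-b|x-\hat\theta|^2$ and $|x-\theta|^2\ge\frac12|\hat\theta-\theta|^2-|x-\hat\theta|^2$. Therefore

$$
\log V\ge\frac t2\ell(\hat\theta)+\frac\alpha8|\hat\theta-\theta|^2-J(tb+\alpha/2). \tag{13}
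$$

By a change of measure, followed by invariance of the model,

$$
E_\theta e^{\ell(x)+t\Psi(x)}=E_xe^{t\Psi(x)}=E_\theta e^{t\Psi(\theta)}\le e^{t\Lambda+\zeta}.
$$

Together with (i) and the Cauchy–Schwarz inequality, this gives

$$
E_\theta e^{t(\ell(x)+\Psi(x))/2}\le\exp\{(t\Lambda+\zeta-\alpha|u|^2)/2\}.
$$

Hence $E\log V\le\log EV\le(t\Lambda+\zeta)/2-J(\alpha/2)$. Compare this with the expectation of (13). The term $t\Lambda/2$ cancels, leaving

$$
\frac\alpha8E|\hat\theta-\theta|^2\le J(tb+\alpha/2)-J(\alpha/2)+\frac\zeta2\le\frac{tb}2D(\alpha/2)+\frac\zeta2.
$$

This proves the lemma. ∎

It remains to verify the conditions with $\alpha$ and $b$ proportional to $n$. In each case (i) follows from (12).

*Model (A).* Take $t=3/2$, $\alpha=n/8$, $b=tn/2$ and $\zeta=0$. Then (ii) is (6), with $\lambda=\sqrt n$ and $\gamma=t\sqrt n$.

*Model (B).* Take $t=3/2$, $\alpha=nc/8$, $b=tn$ and $\zeta=0$. Maurey (1991) proved that if $X$ has independent coordinates in $[0,1]$ and $F_0$ is convex, then

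$$
E\exp\Big(\inf_z\{F_0(z)+|X-z|^2/4\}\Big)\cdot Ee^{-F_0(X)}\le1.
$$

Let $X$ collect all the binary observations, and let $F_0=t\max_x\ell(x)$. Each $\ell(x)$ is linear in the data, with gradient of norm $\sqrt n|u|$. So $F_0$ is convex, and the infimum is at least $\max_x\{t\ell(x)-t^2n|u|^2\}$. Since $Ee^{-F_0(X)}\ge e^{-t\Lambda}$, condition (ii) follows.

*Model (C).* Take $t=1+1/(2\kappa)$, $\alpha=n/(16\kappa^3)$ and $b=24\kappa n$. The $n\times q$ data matrix is $X=Z\theta^{-1/2}$, where $Z$ has independent standard normal entries, and

$$
\ell(x;X)=-\tfrac12\mathrm{tr}(XuX').
$$

Our choice of $t$ gives $\theta+tu=x+(t-1)u\ge I/2$. Write $\|\cdot\|$ for the operator norm. For any $n\times q$ matrix $H$,

$$
\begin{aligned}
t\ell(x;X+H)-\tfrac12\mathrm{tr}(H\theta H')
&=t\ell(x;X)-t\,\mathrm{tr}(HuX')-\tfrac12\mathrm{tr}\{H(\theta+tu)H'\}\\
&\le t\ell(x;X)+t^2\|X\|^2|u|^2.
\end{aligned}
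$$

Also $|u|^2\le q\kappa^2\le\kappa^3n$. Lemma 1, applied in the variable $Z$, therefore gives (ii) with

$$
\zeta=t\kappa^3n\,E(t\|X\|^2-b)_+.
$$

To bound $\zeta$, note that $\|X\|\le\|Z\|$, and put $W=(\|Z\|-\sqrt n-\sqrt q)_+$. Then $P(W>s)\le e^{-s^2/2}$ (Davidson and Szarek, 2001). Since $\|Z\|^2\le8\kappa n+2W^2$, we have $t\|X\|^2-b\le4(W^2-2n)$. Moreover $E(W^2-2n)_+\le2e^{-n}$. Thus $\zeta\le16\kappa^3ne^{-n}$, and $\zeta/\alpha$ is at most $e^{-n}$ times a constant depending on $\kappa$.

Lemma 3 now gives the upper bound in all three models. Finally, (5) follows from

$$
D(n/C)\le D(2\lfloor n/(2C)\rfloor)\le4R_P(\lfloor n/(2C)\rfloor).\qquad ∎
$$
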